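\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}

\title{The Generalized Coupon Collector Problem for Any Number of Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In each run a collector is offered $d$ distinct coupons, chosen uniformly from $n$ types, and keeps one of which he holds the fewest copies. For fixed $m$ and $d$, Xu and Tang found the mean time to complete $m$ sets up to an error $O(mn)$. We determine the mean up to $o(n/d)$, and prove a Gumbel limit law, for every $m=m(n)$ and $2\le d=o(n)$. For fixed $d\ge2$ there is a transition at $m_*=\log n/(e^\lambda-1-\lambda)$, where $\lambda>0$ solves $\lambda=d(1-e^{-\lambda})$. Up to $m_*$, having $d$ choices asymptotically divides the mean time by $d$. When $m-m_*\gg\sqrt{\log n}$, the mean is $mn+(n\log n)/\lambda+cn+o(n)$, where $c$ depends only on $d$ and is given by a branching random walk.
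\end{abstract}

\section{Introduction}

A collector who receives one of $n$ equally likely coupons per run needs about $n\log n$ runs to complete a set. If he wants a fixed number $m$ of sets, each further set costs only about $n\log\log n$ runs \cite{NS}.

Variants in which the collector has a choice arise in load balancing \cite{ABKU} and in wireless scheduling \cite{XT}. Suppose that a transmitter owes $m$ packets to each of $n$ users, and that in each time slot it can serve any one of the $d$ users with the best channels. If it favors the user who has received the least, its total delay is a coupon collection time. In this application $m$ need not be small compared with $n$.

We study this generalization, which is the subject of Xu and Tang \cite{XT}. Each run offers a uniformly random set of $d$ distinct types. The collector keeps one that he has collected least often, breaking ties uniformly. Let $D^d_{m,n}$ be the number of runs until he has $m$ copies of every type. We find the limit law of $D^d_{m,n}$, and its mean up to $o(n/d)$, for all $m=m(n)$ and $2\le d=o(n)$. For fixed $m$ and $d$, this identifies the linear term left open in \cite{XT}. For fixed $d$ and growing $m$, a different behavior appears. Define $\lambda>0$, $\mu$ and $m_*$ by
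\begin{equation}\label{eq:const}
\lambda=d(1-e^{-\lambda}),\qquad \mu=de^{-\lambda}=d-\lambda,\qquad
m_*=\frac{\log n}{e^\lambda-1-\lambda}=\frac{\mu\log n}{\lambda(1-\mu)}.
\end{equation}
The speed-up by a factor $d$ found in \cite{XT} persists up to $m_*$. Once $(m-m_*)/\sqrt{\log n}\to\infty$, we have instead
\[
E(D^d_{m,n})=n\Big(m-\frac12+\frac{\log n-E\log W}{\lambda}\Big)+o(n),
\]
however large $m$ is. Here $W$ is the martingale limit in \eqref{eq:W}. We also describe the window between the two regimes.

Section \ref{sec:existing} lists the known cases and the methods that we borrow. Section \ref{sec:upper} gives a rough bound that holds for all parameters, and Section \ref{sec:indep} replaces the collector by a process in which the types are independent. The main results are Theorem \ref{thm:fixed} in Section \ref{sec:fixed}, for fixed $d$, and Theorem \ref{thm:large} in Section \ref{sec:large}, for $d\to\infty$. Section \ref{sec:num} gives some numerical values.

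\section{Existing Results}\label{sec:existing}

Write $\pi_j(a)=e^{-a}a^j/j!$, with $\pi_j=0$ for $j<0$, and $Q_m(a)=\sum_{j<m}\pi_j(a)$. Let $\gamma$ be Euler's constant, and let $\cG$ be a Gumbel variable, so that $P(\cG\le y)=\exp(-e^{-y})$ and $E\cG=\gamma$.

\begin{itemize}
\item $d=1$, $m\ge1$. For fixed $m$, the expansion of the mean is due to Newman and Shepp \cite{NS} and the Gumbel law to Erd\H os and R\'enyi \cite{ER}. For arbitrary $m=m(n)$, let $b$ solve $nQ_m(b)=1$. Then
\begin{equation}\label{eq:d1}
E(D^1_{m,n})=nb+(\gamma+o(1))\,n\,Q_m(b)/\pi_{m-1}(b),
\end{equation}
and the limit is again Gumbel. See Long \cite{Long} and Castro and Marinho \cite{CM}, who also review earlier work of Ivchenko and of Papanicolaou and Doumas.

\item $d$ fixed, $m=1$. Doumas and Spektor \cite{DS} prove a Gumbel law and a full expansion of the mean. The expansion begins with $\frac nd(\log n+\gamma)+C_dn$, where
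\begin{equation}\label{eq:Cd}
C_d=\int_0^1\Big(\frac1{1-(1-v)^d}-\frac1{dv}\Big)\dd v=1-\frac{\log d}{d}+O(d^{-2}).
\end{equation}
For $m=1$ the time is a sum of independent geometric variables. This structure is lost for $m\ge2$.

\item $d$ and $m$ fixed. The main result of Xu and Tang \cite{XT} is
\[
E(D^d_{m,n})=\frac{n\log n}{d}+\frac nd(m-1)\log\log n+O(mn).
\]
We know of no sharper expansion, and no limit law, when $d,m\ge2$.

\item $d\ge2$, $m$ arbitrary. Apart from sampling without replacement, the collector runs the greedy allocation process of \cite{ABKU}, and $D^d_{m,n}$ is the time at which its \emph{minimum} load reaches $m$. The sharp estimates of \cite{BCSV,TW} concern the maximum load. The potential method of Peres, Talwar and Wieder \cite{PTW} gives $D^d_{m,n}=mn+O(n\log n)$ with high probability.
\end{itemize}

Several of our tools come from earlier work. Section \ref{sec:upper} is a short version of the argument of \cite{PTW}. The equations \eqref{eq:ode} are the usual fluid limit \cite{Mit}, and restarting from a roughly balanced state is an idea used in \cite{BCSV,TW}. The construction of a wave from a martingale limit follows \cite{Big,DL}, and its stability is proved by the $\ell^1$ contraction method for shock profiles \cite{Jen,OR}. Our main task is to evaluate the fluid limit where it is of size $1/n$, and to show that it governs the collector there for all $m$.

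\section{Upper Bound on $D^d_{m,n}$}\label{sec:upper}

From now on $2\le d\le n$ and $D=D^d_{m,n}$. We let the collector continue forever, and write $X_i(j)$ for his number of copies of type $i$ after $j$ runs. Clearly $D\ge mn$. For a bound in the other direction, we first measure the gain from having two choices.

\begin{lemma}\label{lem:sinh}
If $Y,Y'$ are independent with the same law, $EY=0$ and $E\cosh Y<\infty$, then
\[
E\sinh\min(Y,Y')\le E\sinh Y-\tfrac16(E\cosh Y-1).
\]
\end{lemma}

\begin{proof}
The claim says that $E|\sinh Y-\sinh Y'|\ge\frac13(E\cosh Y-1)$. By symmetry we may assume that $Y$ has a median $M\ge0$, and that $q=P(Y<0)>0$. The left side is at least $\Delta=E|\sinh Y-\sinh M|$. We have $q\le\frac12$ and $EY^-=EY^+\ge M/2$, so convexity gives
\[
\Delta\ge E\sinh Y^-\ge q\sinh(M/(2q))\ge\tfrac12\sinh M.
\]
Hence $E\cosh Y-1\le E|\sinh Y|\le\Delta+\sinh M\le3\Delta$.
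\end{proof}

Put $\alpha=1/36$ and $\Gamma_j=\frac1n\sum_i\cosh(\alpha(X_i(j)-j/n))$.

\begin{lemma}\label{lem:crude}
For all $j$ we have $E\Gamma_j\le2$. Consequently $P(D>(m+x)n)\le4ne^{-\alpha x}$ for $x\ge0$.
\end{lemma}

\begin{proof}
Condition on the first $j$ runs and put $y_i=\alpha(X_i(j)-j/n)$. By convexity, $\Gamma_{j+1}$ is increasing in the count of the type that is kept. It can therefore only increase if the collector looks at just two of the offered coupons, chosen at random. He then keeps type $i$ with some probability $P_i\le2/n$. For $|v|\le1$ we have $\cosh(y+v)\le\cosh y+v\sinh y+v^2\cosh y$, so
\begin{align*}
nE(\Gamma_{j+1}-\Gamma_j)&\le\alpha\sum_i(P_i-1/n)\sinh y_i+3\alpha^2\Gamma_j\\
&\le-\frac\alpha6(\Gamma_j-1)+\frac\alpha{12}\Gamma_j=-\frac{\Gamma_j-2}{432}.
\end{align*}
The second line uses Lemma \ref{lem:sinh}, since the minimum of two distinct samples is stochastically smaller than that of two independent samples. As $\Gamma_0=1$, the first claim follows. If $D>j=\lfloor(m+x)n\rfloor$, then $\Gamma_j\ge e^{\alpha x}/(2n)$, and Markov's inequality gives the second.
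\end{proof}

\section{A Process with Independent Coupon Types}\label{sec:indep}

We now introduce a process that describes one typical type. One unit of time corresponds to $n$ runs. We allow negative counts, so that a common constant can be subtracted from all of them.

Let $F(u)=1-(1-u)^d$ on $[0,1]$, extended by constants outside, and let $G(u)=du-F(u)$. Let $\nu$ be a law on $\mathbb Z$ with mean zero and $\Gamma(\nu)=\sum_k\nu_k\cosh(\alpha k)<\infty$. The system
\begin{equation}\label{eq:ode}
u_k'=F(u_{k-1})-F(u_k),\qquad u_k(0)=\sum_{j<k}\nu_j\qquad(k\in\mathbb Z)
\end{equation}
is Lipschitz in $\ell^\infty$, so it has a unique solution. Put
\[
p_k=u_{k+1}-u_k,\qquad r_k=\int_0^1F'(u_k+vp_k)\dd v\in[0,d],\qquad g_k=(d-r_k)p_k.
\]
Let $L_t$ be the birth process with initial law $\nu$ that jumps from $k$ to $k+1$ at rate $r_k(t)$. Both $u_k(t)$ and $P(L_t<k)$ solve the linear system $u_k'=-r_{k-1}(u_k-u_{k-1})$, so they are equal. The numbers $r_kp_k$ form the law of the minimum of $d$ independent copies of $L_t$, and hence $EL_t=t$. The rate $r_k$ is nonincreasing in $k$, and
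\begin{equation}\label{eq:g}
r_k\ge d(1-u_{k+1})^{d-1},\qquad 0\le g_k=G(u_{k+1})-G(u_k)\le\min(d,\,d^2u_{k+1}^2).
\end{equation}
One can think of $g_k$ as the rate at which coupons with $k$ copies are offered and discarded.

Let $\cK$ be the set of laws $\nu$ with mean zero and $\Gamma(\nu)\le3$. It contains the point mass $\delta_0$. To \emph{restart} at an integer time $t_0$ means to replace $L_t$ by $L_{t_0+t}-t_0$, which is a process of the same kind.

\begin{lemma}\label{lem:basic}
\textup{(i)} $E\cosh(\alpha(L_t-t))\le2+(\Gamma(\nu)-2)e^{-t/432}$. In particular, restarting preserves $\cK$.

\textup{(ii)} For all $m$ and $t$,
\begin{equation}\label{eq:duh}
u_m(t)=\sum_j\nu_jQ_{m-j}(dt)+\int_0^t\sum_kg_k(s)\,\pi_{m-1-k}(d(t-s))\dd s.
\end{equation}

\textup{(iii)} Suppose that $r_k(s)\ge d'$ whenever $k\le s-R$. Let $\theta>0$ and $\kappa=d'(1-e^{-\theta})$. Then
\begin{equation}\label{eq:tail}
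E(e^{\theta(t-L_t)}\mid L_0=j)\le e^{-\theta j-(\kappa-\theta)t}+\kappa e^{\theta R}\int_0^te^{-(\kappa-\theta)s}\dd s.
\end{equation}
\end{lemma}

\begin{proof}
The rates are bounded, so these expectations can be differentiated. If $f(t)$ is the left side of (i), the computation in Lemma \ref{lem:crude} gives $f'\le-(f-2)/432$. Part (ii) is variation of constants in $u_k'=-d(u_k-u_{k-1})+g_{k-1}$. For (iii), the function $f(t)=E(e^{-\theta L_t}\mid L_0=j)$ satisfies $f'\le-\kappa(f-e^{-\theta(t-R)})$.
\end{proof}

Over a short period, the collector's counts behave like independent copies of $L$, even where rare events are concerned.

\begin{lemma}\label{lem:indep}
Let $d\le\log^5n$, $T=\log^7n$, $\delta=n^{-1/4}$ and $1\le m\le T$. Start the collector from counts $X_i(0)\in[-T,T]$ whose empirical law $\nu$ has mean zero. Put $q_i(t)=P(L_t<m\mid L_0=X_i(0))$. For large $n$ and $1\le t\le T-1$,
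\[
\prod_i\big(1-e^{\delta}q_i(t-\delta)\big)^+-\frac1n\le P(D\le nt)\le\prod_i\big(1-e^{-\delta}q_i(t+\delta)\big)+\frac1n.
\]
\end{lemma}

\begin{proof}
Let the runs occur at the points of a Poisson process of rate $n$, and let $\tilde u_k(t)$ be the fraction of types with fewer than $k$ copies. A run offers such a type with probability $F_n(\tilde u_k)$, where
\[
F_n(v)=1-\prod_{i=0}^{d-1}\Big(1-\frac{nv}{n-i}\Big),\qquad |F_n-F|+|F_n'-F'|=O(d^3/n)\ \text{ on }[0,1].
\]
By symmetry, a given type with $k$ copies gains a copy at rate
\[
\tilde r_k=\int_0^1F_n'\big(\tilde u_k+v(\tilde u_{k+1}-\tilde u_k)\big)\dd v.
\]

We first compare $\tilde r_k$ with $r_k$. Let $k_0=\min_iX_i(0)$. For $k_0\le k\le m$, put $w_k=\sum_{j\le k}u_j$ and $\tilde w_k=\sum_{j\le k}\tilde u_j$. Then $w_k'=-F(u_k)$, while $\tilde w_k$ drops by $1/n$ at rate $nF_n(\tilde u_k)\le n$. So
\[
M_k(t)=\tilde w_k(t)-\tilde w_k(0)+\int_0^tF_n(\tilde u_k(s))\dd s
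\]
is a martingale. The exponential inequality for counting processes gives
\[
P\Big(\sup_{t\le T}|M_k(t)|>n^{-2/5}\Big)\le2\exp\big(-n^{1/5}/(4T)\big).
\]
Hence there is an event $\Omega$ of probability at least $1-1/n$ on which, for all $t\le T$, every $|M_k(t)|$ is at most $n^{-2/5}$ and the number of runs is within $n^{3/5}$ of $nt$.

Write $F(\tilde u_k)-F(u_k)=a_k(\tilde u_k-u_k)$ with $0\le a_k\le d$. On $\Omega$, the absolutely continuous functions $e_k=\tilde w_k-M_k-w_k$ satisfy
\[
e_k'=-a_k(e_k-e_{k-1})+O(dn^{-2/5}),\qquad e_k(0)=0,\qquad e_{k_0}\equiv0.
\]
The first term cannot increase $\max_k|e_k|$, so this maximum is $O(Tdn^{-2/5})$. The same bound then holds for $|\tilde u_k-u_k|$. Since $|F''|\le d^2$, we obtain $|\tilde r_k-r_k|\le\eta:=\delta/T$ for $k_0\le k<m$ and $t\le T$.

Now give each type an independent unit Poisson process in the quadrant. Let the type gain a copy at a point $(t,v)$ if $v$ is below its current rate. This constructs the collector. The same points drive independent birth processes $L_i^\pm$, started at $X_i(0)$, with the deterministic rates $(r_k(t)\pm\eta)^+$. On $\Omega$, up to time $T$, the count of type $i$ stays between $L_i^-$ and $L_i^+$ when all three are capped at $m$.

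The density of a birth path is the product of the rates at its jumps, times the exponential of minus the integrated rate. Raising all rates by at most $\eta$ therefore multiplies it by at least $e^{-\eta T}$. Thus $P(L_i^+(t)<m)\ge e^{-\delta}q_i(t)$ and $P(L_i^-(t)<m)\le e^{\delta}q_i(t)$. The lemma follows from independence and the bound on the number of runs.
\end{proof}

To handle large $m$, we apply Lemma \ref{lem:indep} only to the last part of the collection. Put $m'=\min(m,\lfloor\log^6n\rfloor)$ and $y_n=\log^{1/4}n$. If $m'=m$, only the law $\delta_0$ is called \emph{admissible}. If $m'<m$, the admissible laws are the empirical laws $\nu$ of $n$ integers with mean zero and $\Gamma(\nu)\le n$. Their atoms are of size $O(\log n)$. We write $Z_n\to\cG$ for convergence in distribution together with convergence of all moments.

\begin{lemma}\label{lem:crit}
Let $d\le\log^5n$, $1\le\beta=\beta_n\le d$ and $y_n/\beta\le x_n=O(\log n)$. Put $t=m'+x_n+y/\beta$. Suppose that, uniformly over admissible $\nu$ and $|y|\le y_n$,
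\[
\log(nu_{m'}(t))=-y+o(1+|y|),\qquad\max_{j:\nu_j>0}P(L_t<m'\mid L_0=j)\to0.
\]
Then $Z_n=\beta(D/n-m-x_n)\to\cG$.
\end{lemma}

\begin{proof}
After $(m-m')n$ runs, subtract $m-m'$ from every count. By Lemma \ref{lem:crude}, the empirical law is admissible with probability at least $1-2/n$. Apply Lemma \ref{lem:indep} with target $m'$. Since $\sum_iq_i=nu_{m'}$ and $\beta\delta\to0$,
\[
P(Z_n\le y)=\exp\big(-e^{-y+o(1+|y|)}\big)+O(1/n)
\]
uniformly for $|y|\le y_n-1$. This proves convergence in distribution, and gives $P(|Z_n|>y)=O(e^{-y/2})$ for $0\le y\le y_n-1$. By Lemma \ref{lem:crude} and $D\ge mn$, each $EZ_n^{2p}$ is at most a power of $\log n$. The Cauchy--Schwarz inequality then gives $E(|Z_n|^p;|Z_n|>y_n-1)\to0$. So every moment of $Z_n$ is bounded, and the moments converge.
\end{proof}

\section{An Asymptotic Analysis (fixed $d$)}\label{sec:fixed}

In this section $d\ge2$ is fixed, and positive constants $c,C$ may depend on it. The function $d(1-e^{-\theta})-\theta$ is strictly concave, vanishes at $0$ and $\lambda$, and is positive at $1$. Hence $\lambda>1$ and $\mu<1$. Put $z_*=e^{-\lambda}$, and let $\Phi$ be the standard normal distribution function.

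\subsection{The Travelling Wave}

We begin with the long-time shape of $u$. Attach independent uniform $[0,1]$ variables to the vertices of the infinite $d$-ary tree. For a vertex at depth $j$, add the variables of its $j$ ancestors to get a sum $S$. Let $W_j$ be the total of $e^{-\lambda S}$ over these vertices. For uniform $V$ we have $dEe^{-\lambda V}=1$, so $W_j$ is a martingale. It is bounded in $L^2$, because $EW_{j+1}^2=dEe^{-2\lambda V}(EW_j^2+d-1)$ and $dEe^{-2\lambda V}<1$. Its limit $W$ satisfies
\begin{equation}\label{eq:W}
EW=1,\qquad W\overset{\rm law}{=}e^{-\lambda V}(W^{(1)}+\dots+W^{(d)}),
\end{equation}
where $V$ and the copies $W^{(i)}$ of $W$ are independent. The transform $\phi(\theta)=Ee^{-\theta W}$ obeys $\phi(\theta)\le\phi(e^{-\lambda}\theta)^d$. So $P(W\le e^{-\lambda j})\le e\,\phi(1)^{d^j}$, and $E|\log W|<\infty$. Define
\[
K=\exp(-\gamma-\lambda/2-E\log W),\qquad U(x)=1-\phi(Ke^{\lambda x}).
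\]

\begin{lemma}\label{lem:wave}
As $t\to\infty$, $\sum_k|u_k(t)-U(k-t)|\to0$ uniformly over $\nu\in\cK$. Moreover,
\[
\bar H:=\int_{\mathbb R}e^{-\lambda x}\big(G(U(x+1))-G(U(x))\big)\dd x=Ke^\lambda(1-\mu).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:W},
\begin{equation}\label{eq:U}
U(x)=\int_{x-1}^xF(U(v))\dd v,
\end{equation}
so $U(k-t)$ solves the differential equations in \eqref{eq:ode}. Also, $U$ is the distribution function of $X=\lambda^{-1}\log(\mathcal E/(KW))$, where $\mathcal E$ is an independent standard exponential variable. The choice of $K$ gives $EX=\frac12$. By \eqref{eq:U}, $X$ has an independent uniform summand, so its fractional part is uniform and $E\lfloor X\rfloor=0$. Hence $\sum_k(u_k(0)-U(k))=0$ for $\nu\in\cK$.

The difference $\Delta$ of two solutions satisfies $\Delta_k'=a_{k-1}\Delta_{k-1}-a_k\Delta_k$, where $a_k(t)\in[0,d]$ is the average of $F'$ between them. So $\Delta$ evolves by the transition kernel of a birth process, and $\|\Delta\|_1$ does not increase. If one solution is $U(k-t)$, then every $a_k$ is positive because $U<1$. The time-one kernel is then positive from $j$ to every $k\ge j$. A nonzero $\Delta$ with sum zero has entries of both signs, so $\|\Delta\|_1$ strictly decreases.

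The set $\cK$ is compact for the $\ell^1$ distance between distribution functions, and restarting at time one maps it continuously into itself. On the compact subset at distance at least $\epsilon$ from $(U(k))_k$, one restart therefore reduces this distance by a fixed positive amount. After a bounded number of restarts the distance is below $\epsilon$, and it stays there.

For the second claim, let $0<\theta<\lambda$. Taking Laplace transforms in \eqref{eq:U} gives
\[
\int e^{-\theta x}G(U(x))\dd x=\frac{d(1-e^{-\theta})-\theta}{1-e^{-\theta}}\int e^{-\theta x}U(x)\dd x.
\]
We have $G(u)\le d^2u^2$, and $U(x)\sim Ke^{\lambda x}$ as $x\to-\infty$ because $EW=1$. Letting $\theta\uparrow\lambda$ gives $\int e^{-\lambda x}G(U(x))\dd x=K(1-\mu)/(1-e^{-\lambda})$. Finally, $\bar H$ is $e^\lambda-1$ times this integral.
\end{proof}

\subsection{The Lower Tail}

We next estimate $u_m(t)$ far behind the wave. For $\nu\in\cK$, Lemma \ref{lem:basic}(i) gives $u_k(s)\le6e^{-\alpha(s-k)}$. By \eqref{eq:g}, inequality \eqref{eq:tail} therefore holds for every $d'<d$, with $R$ independent of $\nu$. Take $\theta_0=3\lambda/4$ and $d'$ close to $d$. Then, for some constant $B$,
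\begin{equation}\label{eq:B}
E(e^{\theta_0(t-L_t)}\mid L_0=j)\le e^{-\theta_0j-ct}+B\qquad(\nu\in\cK).
\end{equation}
Let $\cK'$ consist of those $\nu\in\cK$ with $\sum_j\nu_je^{-\theta_0j}\le B+1$. For these laws $u_k(s)\le Ce^{-\theta_0(s-k)}$, and \eqref{eq:g} gives
\begin{equation}\label{eq:dom}
z^{k-s}g_k(s)\le Ce^{-|k-s|/4}\qquad\text{if }|\log(z/z_*)|\le\lambda/4.
\end{equation}
So $H(z,s)=\sum_kz^{k-s}g_k(s)$ is bounded for such $z$. By Lemma \ref{lem:wave} and dominated convergence,
\begin{equation}\label{eq:avg}
\int_i^{i+1}H(z,s)\dd s\to\bar H\qquad(i\to\infty,\ z\to z_*),
\end{equation}
uniformly over $\cK'$.

For $\nu=\delta_0$ and $0\le z<z_*$, define
\begin{equation}\label{eq:A}
A(z)=\lim_{t\to\infty}e^{d(1-z)t}Ez^{L_t}=1+(1-z)\int_0^\infty e^{d(1-z)s}\sum_{k\ge0}z^kg_k(s)\dd s.
\end{equation}
The second equality follows by differentiating in $t$. This function measures the cost of discarding coupons. Put $h(z)=-\log z-d(1-z)$, which is positive on $(0,z_*)$ and has a simple zero at $z_*$.

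\begin{lemma}\label{lem:A}
The function $A$ is finite and continuous on $[0,z_*)$, and $A(0)=e^{dC_d}$. As $z\uparrow z_*$, we have $h(z)A(z)\to(1-z_*)\bar H$.
\end{lemma}

\begin{proof}
Fix $z_0\in[0,z_*)$. Both $-\log z_0$ and $2d(1-\sqrt{z_0})$ exceed $d(1-z_0)$. So we can choose $\theta>0$ and $d'<d$ with $e^{-2\theta}>z_0$ and $2\min(\theta,\kappa)>d(1-z_0)$, where $\kappa=d'(1-e^{-\theta})$. By \eqref{eq:tail}, $u_{k+1}(s)\le C(1+s)e^{\theta k-s\min(\theta,\kappa)}$. Hence, for $z$ near $z_0$ and with constants depending on $z_0$,
\begin{equation}\label{eq:dom2}
e^{d(1-z)s}z^kg_k(s)\le Ce^{-c(k+s)}.
\end{equation}
This proves finiteness and continuity. Next, $u_1'=-F(u_1)$ gives
\[
dt+\log u_1(t)=\int_{u_1(t)}^1\Big(\frac d{F(v)}-\frac1v\Big)\dd v\to dC_d.
\]
Finally, the integral in \eqref{eq:A} equals $\int_0^\infty e^{-h(z)s}H(z,s)\dd s$, so the last claim follows from \eqref{eq:avg}.
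\end{proof}

We can now evaluate \eqref{eq:duh}. Below the transition, the discards that matter occur near the start of the collection. Above it, they occur inside the wave, about $(t-m)/(1-\mu)$ time units before the end. In the next theorem $m\ge1$ and $\nu$ may vary with $t$.

\begin{theorem}\label{thm:tail}
Let $d\ge2$ be fixed and $t\to\infty$.

\textup{(a)} If $\nu=\delta_0$ and $z=m/(dt)$ satisfies $(z_*-z)\sqrt t\to+\infty$, then
\[
u_m(t)\sim A(z)Q_m(dt),\qquad Q_m(dt)\sim\pi_{m-1}(dt)/(1-z).
\]

\textup{(b)} Let $x=t-m\to\infty$ and $\tau=x/(1-\mu)$. If $\nu=\delta_0$, or if $\nu\in\cK'$ and $x=o(t)$, then
\[
u_m(t)=Ke^{-\lambda x}\Big(\Phi\Big(\frac{(1-\mu)(m-\mu\tau)}{\sqrt{\mu\tau}}\Big)+o(1)\Big).
\]
\end{theorem}

\begin{proof}
We use the standard bound
\begin{equation}\label{eq:poi}
\pi_j(a)\le\frac C{\sqrt{1+a}}\exp\Big(-\frac{|j-a|}{8\sqrt{1+a}}\Big),
\end{equation}
which follows from $\max_j\pi_j(a)\le C/\sqrt{1+a}$ by an exponential tilt.

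(a) Passing to a subsequence, assume that $z\to z_0\in[0,z_*]$. Note that $m\le t$, and that $m\to\infty$ unless $z_0=0$. Dominated convergence gives
\[
\frac{Q_m(dt)}{\pi_{m-1}(dt)}=\sum_{k\ge0}z^k\prod_{i=1}^k(1-i/m)^+\to\frac1{1-z_0}.
\]
For $s<t$ we have $\pi_{m-1-k}(d(t-s))=\pi_{m-1}(dt)\,z^ke^{d(1-z)s}\rho(k,s)$, where
\[
\rho(k,s)=\frac{\pi_{m-1-k}(m(1-s/t))}{\pi_{m-1}(m)}=e^{ms/t}(1-s/t)^{m-1-k}\prod_{i=1}^k(1-i/m)^+.
\]
Set $\rho=0$ for $s\ge t$. By \eqref{eq:poi}, $\rho\le C$ for $s\le t/2$, and $\rho\le C\sqrt t$ always. In view of \eqref{eq:duh} and \eqref{eq:A}, it suffices to prove that
\begin{equation}\label{eq:need}
\int_0^\infty\sum_{k\ge0}e^{d(1-z)s}z^kg_k(s)\,|\rho(k,s)-1|\dd s=o(A(z)).
\end{equation}

If $z_0<z_*$, then $z^k(\rho-1)\to0$ for fixed $k,s$, and $\rho\le C\sqrt{1+s}$. So \eqref{eq:need} follows from \eqref{eq:dom2}.

If $z_0=z_*$, then $m\asymp t$, and $h=h(z)$ satisfies $h\sqrt t\to\infty$. Choose $s_0=o(\sqrt t)$ with $hs_0\to\infty$. On $s\le s_0$, $k\le2s_0$ we have $\rho\to1$ uniformly. By \eqref{eq:dom}, the rest of \eqref{eq:need} is at most
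\[
Ch^{-1}\big(e^{-s_0/4}+e^{-hs_0}+\sqrt t\,e^{-ht/2}\big)=o(1/h).
\]
This is $o(A(z))$ by Lemma \ref{lem:A}.

(b) We have the identity $\pi_j(d\sigma)=z_*^{\sigma-j}\pi_j(\mu\sigma)$. If $\nu=\delta_0$, it shows that the first term of \eqref{eq:duh} is $O(e^{-\lambda x}/\sqrt t)$. In the other case, Markov's inequality bounds that term by $C\exp(\theta_0m-d(1-e^{-\theta_0})t)\le Ce^{-ct}$. Both bounds are $o(e^{-\lambda x})$. The second term is $z_*^{x+1}I$, where
\[
I=\int_0^t\sum_kz_*^{k-s}g_k(s)\,\pi_{m-1-k}(\mu\sigma)\dd s,\qquad\sigma=t-s.
\]
Here $(m-1-k)-\mu\sigma=(1-\mu)(\sigma-\tau)-(k-s)-1$. By \eqref{eq:dom} and \eqref{eq:poi}, the sum over $k$ is at most $C(1+\sigma)^{-1/2}\exp(-c|\sigma-\tau|/\sqrt{1+\sigma})$. For fixed $M$, the range $|\sigma-\tau|>M\sqrt\tau$ thus contributes at most $Ce^{-cM}+o(1)$.

On the remaining range, \eqref{eq:dom} and the local limit theorem for the Poisson law show that the sum equals, uniformly,
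\[
\frac1{\sqrt{\mu\tau}}\Big(H(z_*,s)\,\Phi'\Big(\frac{(1-\mu)(\sigma-\tau)}{\sqrt{\mu\tau}}\Big)+o(1)\Big).
\]
The Gaussian factor changes by $o(1)$ on each unit interval, and the times $s\le\tau^{1/4}$ contribute $o(1)$. So \eqref{eq:avg} lets us replace $H$ by $\bar H$ in the integral. Letting $M\to\infty$ gives
\[
I=\frac{\bar H}{1-\mu}\,\Phi\Big(\frac{(1-\mu)(t-\tau)}{\sqrt{\mu\tau}}\Big)+o(1).
\]
It remains to note that $t-\tau=m-\mu\tau$ and $z_*\bar H=K(1-\mu)$.
\end{proof}

\subsection{The Collection Time}

The position of $m$ relative to the transition is measured by
\[
\xi=(1-\mu)\frac{m-m_*}{\sqrt{m_*}}.
\]

\begin{theorem}\label{thm:fixed}
Let $d\ge2$ be fixed, $m=m(n)\ge1$ and $n\to\infty$.

\textup{(a)} Suppose that $\xi\to-\infty$. Let $b$ solve $nQ_m(b)=1$ and put $z=m/b$. Then $z<z_*$ for large $n$, and
\begin{gather*}
(1-z)\Big(\frac dnD^d_{m,n}-b\Big)-\log A(z)\to\cG,\\
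E(D^d_{m,n})=\frac nd\Big(b+\frac{\gamma+\log A(z)}{1-z}\Big)+o(n).
\end{gather*}

\textup{(b)} Suppose that $\xi$ is bounded below. Then
\begin{gather*}
\lambda\Big(\frac{D^d_{m,n}}n-m\Big)-\log(Kn\Phi(\xi))\to\cG,\\
E(D^d_{m,n})=n\Big(m-\frac12+\frac{\log n-E\log W+\log\Phi(\xi)}\lambda\Big)+o(n).
\end{gather*}
\end{theorem}

\begin{proof}
The formulas for the mean follow from convergence of moments, so we only have to verify the hypotheses of Lemma \ref{lem:crit}.

(a) Here $m=m'=O(\log n)$. We have $b\ge\log n$, and $b>m$ because $Q_m(m)\ge c/\sqrt m$. Put $J(z)=1/z-1+\log z$, which decreases on $(0,1)$. Stirling's formula and Chernoff's bound give
\[
cb^{-1}e^{-mJ(z)}\le\pi_{m-1}(b)\le1/n\le e^{-mJ(z)}.
\]
The last inequality implies $b=O(\log n)$. Therefore
\begin{equation}\label{eq:J}
mJ(z)=\log n+O(\log\log n),\qquad\text{while}\qquad m_*J(z_*)=\log n.
\end{equation}
Since $(m_*/m-1)\sqrt{\log n}\to+\infty$, it follows that $(z_*-z)\sqrt{\log n}\to+\infty$. By Lemma \ref{lem:A}, $0\le\log A(z)=O(\log\log n)$.

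Take $\beta=d(1-z)$ and $x_n=b/d-m+\beta^{-1}\log A(z)$, which is of order $\log n$. The time $t$ in Lemma \ref{lem:crit} satisfies $dt=b+\Delta$, where $\Delta=(\log A(z)+y)/(1-z)=O(y_n)$. Then $m/(dt)-z=O(y_n/\log n)=o(z_*-z)$, so $A(m/(dt))\sim A(z)$ by Lemma \ref{lem:A}. Theorem \ref{thm:tail}(a) now gives
\[
nu_m(t)\sim A(z)\frac{\pi_{m-1}(b+\Delta)}{\pi_{m-1}(b)}\sim A(z)e^{-(1-z)\Delta}=e^{-y}.
\]
As $\nu=\delta_0$, this verifies both hypotheses.

(b) Take $\beta=\lambda$ and $x_n=\lambda^{-1}\log(Kn\Phi(\xi))$. For $x=x_n+y/\lambda$ we have $\mu\tau=m_*+O(y_n)$. If $m'=m$, Theorem \ref{thm:tail}(b) gives $nu_m(t)\sim e^{-y}$, as required.

If $m'<m$, then $\Phi(\xi)\to1$. Let $\nu$ be admissible. By Lemma \ref{lem:basic}(i), restarting at $t_0=\lceil432\log n\rceil$ gives a law in $\cK$, and this law is supported on $[-C\log n,\infty)$. By \eqref{eq:B} and the Markov property, there is an integer $t_1=O(\log n)$ such that the original process satisfies
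\[
E(e^{\theta_0(s-L_s)}\mid L_0=j)\le B+1\qquad(s\ge t_1,\ \nu_j>0).
\]
This gives the second hypothesis. It also shows that restarting at $t_1$ gives a law in $\cK'$. Theorem \ref{thm:tail}(b), with target $m'-t_1$ and time $t-t_1$, yields $nu_{m'}(t)\sim nKe^{-\lambda x}\sim e^{-y}$.
\end{proof}

In particular, we can complete the expansion of \cite{XT} and say when its speed-up ends.

\begin{corollary}
Let $d\ge2$ be fixed. For fixed $m$,
\[
E(D^d_{m,n})=\frac nd\big(\log n+(m-1)\log\log n-\log((m-1)!)+\gamma\big)+C_dn+o(n).
\]
If $m/m_*\to a\in[0,\infty)$, then $E(D^d_{m,n})\sim E(D^1_{m,n})/d$ if and only if $a\le1$.
\end{corollary}

\begin{proof}
For fixed $m$ we have $z\to0$ and $b=\log n+(m-1)\log\log n-\log((m-1)!)+o(1)$. The first claim follows since $\log A(0)=dC_d$.

For the second, \eqref{eq:J} holds whenever $m=O(\log n)$. Thus $z$ tends to some $z_0<1$, and $E(D^1_{m,n})\sim nb$ by \eqref{eq:d1}. Along a subsequence covered by Theorem \ref{thm:fixed}(a), we have $a\le1$ and $E(D)\sim nb/d$. Along one covered by (b), we have $a\ge1$ and
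\[
\frac{d\,E(D)}{nb}\to\frac d\lambda\Big(1-z_0+z_0\log\frac{z_0}{z_*}\Big).
\]
The right side has its unique minimum, equal to $1$, at $z_0=z_*$. This corresponds to $a=1$.
\end{proof}

\section{An Asymptotic Analysis ($d\to\infty$)}\label{sec:large}

When $d$ is large, the collector nearly finishes one set before he starts the next. Every level then looks like the first. In this section $c,C$ are absolute constants. Let $\omega$ solve $\omega'=-F(\omega)$ with $\omega(-1)=1$, so that $u_1(s)=\omega(s-1)$ when $\nu=\delta_0$. By Lemma \ref{lem:A} and \eqref{eq:Cd},
\begin{equation}\label{eq:omega}
(e^{ds}\omega(s))'=e^{ds}G(\omega(s))\ge0,\qquad\lim_{s\to\infty}e^{ds}\omega(s)=e^{d(C_d-1)}\sim\frac1d.
\end{equation}

\begin{lemma}\label{lem:level}
For large $d$, $\nu\in\cK$ and $k>d$,
\[
u_k(s)=\omega(s-k)+O(e^{-cd})\qquad(|s-k|\le\tfrac12).
\]
For $\nu=\delta_0$ this holds for every $k\ge1$.
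\end{lemma}

\begin{proof}
Let $k\ge d$, or $k\ge1$ if $\nu=\delta_0$. Put $w_k(s)=E(k-L_s)^+$ and $\bar w_k(s)=E(L_s-k)^+$. Then $w_k=k-s+\bar w_k$ and $\bar w_k'=(1-u_k)^d$. Fix $\epsilon\in(0,\frac12]$. By Lemma \ref{lem:basic}(i) and Cauchy--Schwarz, $\epsilon\le w_k(k-\epsilon)\le C\sqrt{u_k(k-\epsilon)}$. Since $u_k$ is nonincreasing, $\bar w_k'\le e^{-c\epsilon^2d}$ up to time $k-\epsilon$. Lemma \ref{lem:basic}(i) also gives $\bar w_k(k-d)=O(e^{-\alpha d})$ if $k\ge d$, while $\bar w_k(0)=0$ if $\nu=\delta_0$. Hence
\begin{equation}\label{eq:fill}
w_k(s)=k-s+O(de^{-c\epsilon^2d})\qquad(s\le k-\epsilon).
\end{equation}

Next let $\Sigma(s)=E(e^{\alpha(k-L_s)/2}-1)^+$, so that $u_k\le w_k\le C\Sigma$. By Cauchy--Schwarz and \eqref{eq:fill}, $\Sigma(k-\epsilon)\le C\sqrt\epsilon$ for large $d$. Both $r_j$ and $e^{\alpha(k-j)/2}$ are nonincreasing in $j$, and $F(u)\ge du/(1+du)$. So, while $\Sigma>0$, Chebyshev's sum inequality gives
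\[
-\Sigma'=(1-e^{-\alpha/2})\sum_{j<k}r_jp_je^{\alpha(k-j)/2}\ge c\,\frac{F(u_k)}{u_k}\,\Sigma\ge c_0\frac{\Sigma}{\Sigma+1/d}.
\]
That is, $(\Sigma+d^{-1}\log\Sigma)'\le-c_0$, with $c_0$ independent of $\epsilon$. Choose $\epsilon$ so that $\Sigma(k-\epsilon)\le\min(1,c_0/4)$. Then $w_k(k+\frac12)\le Ce^{-c_0d/4}$.

For $k$ as in the statement, apply this bound to $k-1$, noting that $w_0\equiv0$ if $\nu=\delta_0$. Since $u_k=w_k-w_{k-1}$, we obtain
\[
u_k(k-\tfrac12)=\tfrac12+O(e^{-cd}),\qquad u_k'(s)=-F(u_k(s))+O(e^{-cd})\quad(s\ge k-\tfrac12).
\]
The case $k=1$, $\nu=\delta_0$ gives $\omega(-\frac12)=\frac12+O(e^{-cd})$. As $F$ is increasing, the lemma follows.
\end{proof}

For very large $d$ we can compare with the first set directly.

\begin{lemma}\label{lem:huge}
Let $\log^5n<d\le n$. For every fixed $p$, the total variation distance between the laws of $D^d_{m,n}-mn$ and $D^d_{1,n}-n$ is $O(n^{-p})$, uniformly in $m$ and $d$.
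\end{lemma}

\begin{proof}
We discard events whose probability is smaller than every power of $1/n$. Let $\ell=\lceil\log^2n\rceil$. By Lemma \ref{lem:crude}, all counts lie in $[m-2\ell,m-1]$ after $(m-\ell)^+n$ runs. From then on, follow the deficit $\sum_i(k-X_i)^+$ for $k=m-1$ and for $k=m$.

When a deficit equals $w\ge1$, at least $w/(2\ell)$ types contribute to it. A run then fails to reduce it with probability at most $\exp(-dw/(2\ell n))$. The probability of at least $n/(w\log^{3/2}n)$ failures at the value $w$ is thus at most $\exp(-\frac13\log^{3/2}n)$. We discard these events for all $w\le2\ell n$. Then there are no failures while $w\ge n/2$, and there are $o(n)$ failures before the deficit vanishes.

The first fact, for $k=m$, shows that no count exceeds $m$ after $(m-1)n+\lfloor n/2\rfloor$ runs. The second, for $k=m-1$, shows that no count is then below $m-1$. So exactly $\lfloor n/2\rfloor$ types have $m$ copies and the others have $m-1$. The law of the remaining time from this state does not depend on $m$.
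\end{proof}

The centering for large $d$ comes from the function
\[
\Psi_m(x)=\sum_{j=0}^{m-1}\pi_j(d(x+j)),\qquad x\ge0.
\]
Each term has logarithmic derivative in $[-d,1-d]$, and the $j$th term is at most $(de^{1-d})^j$. Hence, for large $d<n$, the equation $\Psi_m(x_n)=d/n$ has a unique root, and
\begin{equation}\label{eq:root}
\frac{\log(n/d)}d\le x_n\le\frac{\log(2n/d)}{d-1}.
\end{equation}

\begin{theorem}\label{thm:large}
Let $d\to\infty$ with $d=o(n)$, let $m=m(n)\ge1$ be arbitrary, and let $x_n$ solve $\Psi_m(x_n)=d/n$. Then
\[
d\Big(\frac{D^d_{m,n}}n-m-x_n\Big)\to\cG,\qquad E(D^d_{m,n})=n(m+x_n)+\frac nd(\gamma+o(1)).
\]
If $d>\log^5n$, then $x_n$ may be replaced by $d^{-1}\log(n/d)$.
\end{theorem}

\begin{proof}
By passing to subsequences, we may treat two cases separately.

\emph{Case 1: $d\le\log^5n$.} We apply Lemma \ref{lem:crit} with $\beta=d$. Put $x=x_n+y/d$. By \eqref{eq:root}, $x\sim(\log n)/d$. Since $\log(n\Psi_m(x)/d)=-y+O(|y|/d)$, the first hypothesis will follow from
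\begin{equation}\label{eq:goal}
u_{m'}(m'+x)\sim\Psi_m(x)/d.
\end{equation}

If $m'<m$, first restart at time $\lceil432\log n\rceil+d+2$. In either case, Lemma \ref{lem:level}, \eqref{eq:omega} and monotonicity show that $u_k(s)\le2d^{-2}$ whenever $s\ge k+2(\log d)/d$. So \eqref{eq:tail} holds with $d'=d-2$ and $R=1+2(\log d)/d$. For $\theta=3d/4$ and large $d$ it gives
\[
E(e^{\theta(s-L_s)}\mid L_0=j)\le e^{-\theta j-ds/8}+7d^{3/2}e^\theta.
\]
If $m'=m$, then $j=0$. If $m'<m$, then $j\ge-C(d+\log n)$, and we restart once more, after a time $O(d+\log n)$ that brings the first term below $1$. We now have
\begin{equation}\label{eq:bigtail}
u_k(s)\le8d^{3/2}e^{-3d(s-k)/4}\qquad(k\in\mathbb Z,\ s\ge0).
\end{equation}
The same bound holds conditionally on the original starting point, which gives the second hypothesis of Lemma \ref{lem:crit}. Let $\bar m$ be the target after the restarts, and put $t=\bar m+x$. Either $\bar m=m$ and $\nu=\delta_0$, or $\frac12\log^6n\le\bar m<m$.

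Consider the term of \eqref{eq:duh} for $u_{\bar m}(t)$ that contains $g_{k-1}$. With $j=\bar m-k\ge0$ and $s=k+v$, it equals
\begin{equation}\label{eq:term}
\pi_j(d(x+j))\int_{-k}^{x+j}g_{k-1}(k+v)\,e^{dv}\Big(1-\frac v{x+j}\Big)^j\dd v.
\end{equation}
Put $\epsilon=14(\log d)/d$, which is less than $x$. The last factor of the integrand is at most $\max(1,e^{-v})$, and it is $1+O(\epsilon)$ for $|v|\le\epsilon$. By \eqref{eq:g} and \eqref{eq:bigtail}, the range $|v|>\epsilon$ contributes $O(d^{-3})$ to the integral. For $k\ge1$ and $|v|\le\epsilon$, Lemma \ref{lem:level} and \eqref{eq:bigtail} give $g_{k-1}(k+v)=G(\omega(v))+O(e^{-cd})$. By \eqref{eq:omega} and $G(\omega(v))\le d^2e^{-2dv}$,
\[
\int_{-\epsilon}^\epsilon e^{dv}G(\omega(v))\dd v=e^{d(C_d-1)}+O(d^{-13})\sim\frac1d.
\]
The terms with $k\ge1$ therefore add up to $(1+o(1))\Psi_{\bar m}(x)/d$.

If $\bar m=m$, the terms with $k\le0$ vanish. The first term of \eqref{eq:duh} is then
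\[
Q_m(dt)\le2\pi_{m-1}(dt)\le2e^{1-d}\pi_{m-1}(d(t-1))=o(\Psi_m(x)/d).
\]
If $\bar m<m$, every integral in \eqref{eq:term} is $O(d^{15})$. The terms with $k\le0$, and also $\Psi_m-\Psi_{\bar m}$, are thus $O(d^{15}(de^{1-d})^{\bar m})=O(n^{-2})$. By \eqref{eq:bigtail}, $Ee^{-L_0}\le C$, so the first term of \eqref{eq:duh} is at most $Ce^{\bar m-dt/2}=O(n^{-2})$. Since $\Psi_m(x)/d=n^{-1+o(1)}$, this proves \eqref{eq:goal}.

\emph{Case 2: $d>\log^5n$.} Put $\epsilon=d/n$. Here $\Psi_m(x)=e^{-dx}+O(de^{-d})$, so $x_n=d^{-1}(\log(1/\epsilon)+o(1))$. By Lemma \ref{lem:crude}, each moment of $D-mn$ is at most a power of $n$. So Lemma \ref{lem:huge} reduces the claim, including convergence of moments, to $m=1$.

Now $D^d_{1,n}-n=\sum_{i=1}^nN_i$, where the $N_i$ are independent and
\[
P(N_i\ge j)=f_i^j,\qquad f_i=\prod_{l=0}^{i-1}\Big(1-\frac d{n-l}\Big)^+\le e^{-\epsilon i}.
\]
For $i\le i_0=\min(\epsilon^{-2},n/\sqrt d)$ we have $-\log f_i=\epsilon i(1+O(\epsilon+i/n))$. The derivative of $1/(e^v-1)$ is at most $v^{-2}$ in absolute value. Therefore
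\[
\epsilon\sum_iEN_i=\sum_{i\ge1}\frac\epsilon{e^{\epsilon i}-1}+O\Big(\epsilon\log i_0+\frac{i_0}n+e^{-\epsilon i_0}\Big)=\log\frac1\epsilon+\gamma+o(1).
\]
For the last step, subtracting $\sum_ie^{-\epsilon i}/i$ leaves a Riemann sum for $\int_0^\infty\big((e^v-1)^{-1}-e^{-v}/v\big)\dd v=\gamma$.

For $p\ge2$, the $p$th cumulant of $\epsilon N_i$ is $\epsilon^p\sum_{j\ge1}j^{p-1}f_i^j$. It tends to $(p-1)!\,i^{-p}$ and is $O_p(i^{-p})$. So all cumulants of $\epsilon\sum_iN_i-\log(1/\epsilon)$ converge to those of $\cG$, namely $\gamma$ and $(p-1)!\,\zeta(p)$. The Gumbel law is determined by its moments, which completes the proof.
\end{proof}

Every sequence $(m(n),d(n))$ with $2\le d=o(n)$ has a subsequence covered by Theorem \ref{thm:fixed} or Theorem \ref{thm:large}. This gives one statement for the whole range.

\begin{corollary}
For any $m=m(n)\ge1$ and $2\le d=o(n)$, the variance of $D^d_{m,n}$ is of order $n^2/d^2$, and
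\[
\gamma+\frac\pi{\sqrt6}\cdot\frac{D^d_{m,n}-E(D^d_{m,n})}{\sqrt{\operatorname{Var}(D^d_{m,n})}}\to\cG.
\]
\end{corollary}

\section{Numerical Examples}\label{sec:num}

The table lists the constants of \eqref{eq:const} and \eqref{eq:Cd} for small $d$.

\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$d$&2&3&4&5\\\hline
$\lambda$&1.5936&2.8214&3.9207&4.9651\\
$m_*/\log n$&0.4296&0.0770&0.0220&0.0073\\
$C_d$&0.3466&0.4854&0.5660&0.6205\\\hline
\end{tabular}
\end{center}

The transition comes early. For $n=100$, $m_*$ is about $2$ when $d=2$, and is below $1$ when $d\ge3$. Although our results are asymptotic, the exact means computed in \cite{XT} already reflect this. For $n=100$, $d=5$ and $m=1,2,3$, they are $164.27$, $264.84$ and $364.86$. Each further set costs almost exactly $n$ runs, as it does beyond the transition, rather than $(n/d)\log\log n\approx30.5$ runs.

\section{Conclusion and Future Work}

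For every $m$ and $2\le d=o(n)$, the collection time has Gumbel fluctuations of order $n/d$, and we have located its mean to within $o(n/d)$. For fixed $d$, the discarded coupons cost nothing to first order as long as $m\le m_*$. Beyond the transition window, the collector needs $(n\log n)/\lambda+O(n)$ runs more than the unavoidable $mn$, no matter how many sets he wants.

Several questions remain. The function $A$ and the constant $E\log W$ are defined by \eqref{eq:A} and \eqref{eq:W}, and apart from $A(0)$ we have no closed form for them. Lemma \ref{lem:wave} rests on compactness and gives no rate. A quantitative version would be a first step toward lower-order terms, which are known for $m=1$ \cite{DS}. It would also be interesting to locate the transition when the types are not equally likely.

\end{document}
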